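# Weighted least squares and the weighted Lasso when the variance vanishes with the mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares with estimated weights in a Gaussian linear model whose error standard deviation is $\tau|x^T\beta_0|^\alpha$. The exact rate of the usual two-step estimator is determined for every $\alpha>0$. The classical normal limit holds if and only if $\alpha<1/3$. The estimator is $\sqrt n$-consistent if and only if $\alpha\le1/3$, $\alpha=1$ or $\alpha\ge3$, and it is inconsistent if and only if $4/3\le\alpha\le2$. For $1/3<\alpha<1$ and at least two active covariates, no bridge or adaptive Lasso penalty improves the rate. In this range of $\alpha$, every further reweighting of the same data loses another power of $n$. For $\alpha=1$, repeated reweighting contracts or expands the angular error geometrically, according to whether $\tau$ lies below or above a critical value. With two covariates this value is $\sqrt2\,\pi/\Gamma(3/4)^2$.

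Keywords and Phrases: heteroscedasticity, estimated weights, iterated least squares, Lasso, oracle property, stable laws, Lyapunov exponent.

## 1 Introduction

Weighted least squares is the standard method for linear models in which the error variance depends on the regression parameter. A common specification is the power-of-the-mean model

$$Y_i=x_i^T\beta_0+\tau|x_i^T\beta_0|^\alpha\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The exponents $\alpha=1/2$, $1$ and $3/2$ give the Poisson, gamma and inverse Gaussian variance functions. One computes a preliminary estimate $\bar\beta$, refits with the weights $|x_i^T\bar\beta|^{-2\alpha}$, and possibly repeats this step.

Under regularity conditions, estimating the weights costs nothing to first order (Jobson and Fuller (1980), Carroll and Ruppert (1982)), and the number of repetitions matters only to second order (Carroll et al. (1988)). Wagener and Dette (2011) carried the first-order theory over to penalized least squares. They showed that weighted bridge estimators and a weighted version of the adaptive Lasso of Zou (2006) have the oracle property of Fan and Li (2001).

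Their theory requires a variance function bounded away from zero. Two of their four simulation models, however, are (1.1) with $\alpha=1/2$ and $\alpha=1$ and a centered Gaussian design. There the variance vanishes on a hyperplane through the middle of the data. They also report unexpectedly poor model selection by the weighted Lasso. We ask what their estimators do in these models.

Earlier work on vanishing variances avoids the plug-in weights. Jia et al. (2013) treat the unweighted Lasso for $\alpha=1/2$. Sarantsev (2026) obtains rates faster than $\sqrt n$ for a weighted mean with known variances. The closest work is that of Baby et al. (2023), who obtain nearly minimax rates for $\alpha=1$ in growing dimension. They regularize the weights and use a fresh subsample in each iteration.

It is also known that poor weights can be worse than none (see Bryan et al. (2024)), and that iterating weights estimated from replicates can increase the asymptotic variance (Chen and Shao (1993)). Stable limits with estimated denominators occur in inverse probability weighting (Ma and Wang (2020)), where they are already present with the true weights. In our problem the variance function is correctly specified, and both the true weights and constant weights give $\sqrt n$-consistency. The entire loss of rate comes from the plug-in step. To our knowledge the rates and thresholds below have not been obtained before.

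Section 2 introduces the estimators and the limit variables. Section 3 treats one reweighting step, with and without a penalty. Section 4 treats repeated reweighting of the same sample. Section 5 specializes the results to the two simulation models, and Section 6 concludes. All proofs are given in the Appendix.

## 2 Preliminaries

We consider model (1.1) with fixed $\alpha,\tau>0$ and fixed dimension $p\ge2$, and put $d=p-1$. Our basic assumptions are the following.

(i) The rows $x_i^T$ of the design matrix $X$ are independent $\mathcal N(0,C)$ vectors, with $C>0$.

(ii) The $\varepsilon_i$ are independent standard normal variables, independent of $X$.

(iii) $\beta_0^TC\beta_0=1$.

Assumption (iii) is a normalization. For any $\beta_0\neq0$ it is achieved by rescaling $Y$, which replaces $\tau$ by $\tau(\beta_0^TC\beta_0)^{(\alpha-1)/2}$. All probabilities refer to design and errors jointly.

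Let $\widehat\beta^{(0)}$ be the ordinary least squares (OLS) estimator, and define

$$\Phi(b)=\operatorname{argmin}_\beta\sum_{i=1}^n\frac{(Y_i-x_i^T\beta)^2}{|x_i^Tb|^{2\alpha}},\qquad \widehat\beta^{(m+1)}=\Phi(\widehat\beta^{(m)}). \tag{2.1}$$

If a denominator vanishes we put $\Phi(b)=\widehat\beta^{(0)}$. The weighted penalized estimator of Wagener and Dette (2011), with OLS as preliminary estimate, is

$$\widehat\beta_{wlse}=\operatorname{argmin}_\beta\Big[\sum_{i=1}^n\frac{(Y_i-x_i^T\beta)^2}{\tau^2|x_i^T\widehat\beta^{(0)}|^{2\alpha}}+\lambda_n\operatorname{pen}(\beta)\Big]. \tag{2.2}$$

The penalty is either $\sum_j|\beta_j|^q$ with $0<q\le1$ (bridge, Lasso), or $\sum_j|\beta_j||\tilde\beta_j|^{-\gamma}$ with $\gamma>0$ and a consistent $\tilde\beta$ (adaptive Lasso).

The limit laws are functionals of a Poisson process $\{T_j\}$ on $\mathbb R$ with intensity $(2\pi)^{-1/2}$. Its points carry independent marks $y_j\sim\mathcal N(0,I_d)$ and $N_j\sim\mathcal N(0,1)$. With $s\sim\mathcal N(0,1)$ and $\psi$ a function of polynomial growth, put

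$$L_n(a)=\begin{cases}n,&a<1,\\ n\log n,&a=1,\\ n^a,&a>1,\end{cases}\qquad
\Lambda_a(\psi)=\begin{cases}\mathrm E|s|^{-a}\,\mathrm E\psi(y_1),&a<1,\\ \sqrt{2/\pi}\;\mathrm E\psi(y_1),&a=1,\\ \sum_j|T_j|^{-a}\psi(y_j),&a>1.\end{cases}$$

For $\alpha>1/3$ define

$$\mathcal G=\Lambda_{2\alpha}(yy^T),\qquad \mathcal U=\sum_j|T_j|^{-2\alpha}|y_{j1}|^\alpha N_jy_j,\qquad V=\mathcal G^{-1}\mathcal U.$$

For $\alpha>1$ define in addition $\mathcal J=\Lambda_{2\alpha-2}(1)$ and

$$\mathcal H=\sum_j|T_j|^{-2\alpha}T_jy_j,\quad \mathcal U_0=\sum_j|T_j|^{-2\alpha}T_j|y_{j1}|^\alpha N_j,\quad R=\frac{\mathcal U_0-\mathcal H^TV}{\mathcal J-1_{\{\alpha>3/2\}}\mathcal H^T\mathcal G^{-1}\mathcal H}.$$

The series are summed in order of increasing $|T_j|$ and converge almost surely. Given $(T_j,y_j)_j$, both $V$ and $R$ are centered nondegenerate Gaussian. For $R$ this holds because $T_j$ is almost surely not a linear function of $y_j$. In particular, $V$ and $R$ have no atom at zero. For $\alpha\le1/2$ the vector $V$ is symmetric stable with index $1/(2\alpha)$.

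Finally, $Z_0$ denotes the length of an $\mathcal N(0,\tau^2\mathrm E|s|^{2\alpha}I_d)$ vector that is independent of the Poisson process.

## 3 One reweighting step

### 3.1 The unpenalized estimator

Define $\ell_n$ as follows.

| $\alpha$ | $(0,\frac13]$ | $(\frac13,\frac12)$ | $\frac12$ | $(\frac12,1]$ | $(1,\frac32)$ | $\frac32$ | $(\frac32,\infty)$ |
|---|---|---|---|---|---|---|---|
| $\ell_n$ | $n^{-1/2}$ | $n^{3\alpha/2-1}$ | $n^{-1/4}/\log n$ | $n^{-\alpha/2}$ | $n^{3\alpha/2-2}$ | $n^{1/4}/\log n$ | $n^{1-\alpha/2}$ |

Thus $\ell_n=n^{3\alpha/2}/L_n(2\alpha)$ for $1/3\le\alpha\le1$, and $\ell_n=n^{3\alpha/2-1}/L_n(2\alpha-2)$ for $\alpha\ge1$.

**Theorem 3.1** *Assume (i)–(iii), and put $\Delta_n=(\widehat\beta^{(1)}-\beta_0)/\ell_n$.*

*(1) If $\alpha<1/3$, then $\Delta_n\xrightarrow{\mathcal D}\mathcal N(0,D^{-1})$, where $D=\tau^{-2}\mathrm E[|x_1^T\beta_0|^{-2\alpha}x_1x_1^T]$. If $\alpha=1/3$, then $\Delta_n$ converges weakly to a law with infinite second moment.*

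*(2) If $1/3<\alpha<1$, then*
$$\Delta_n\xrightarrow{\mathcal D}\tau Z_0^\alpha|V|\,\Theta.$$
*Here $\Theta$ is independent of $(Z_0,V)$, and $C^{1/2}\Theta$ is uniform on the unit vectors orthogonal to $C^{1/2}\beta_0$. If $\alpha=1$, then $\Delta_n=O_p(1)$, and the same limit holds for the component of $\Delta_n$ that is $C$-orthogonal to $\beta_0$.*

*(3) If $\alpha>1$, then $\Delta_n\xrightarrow{\mathcal D}\tau Z_0^\alpha R\,\beta_0$.*

**Remark 3.2** The two-step estimator is therefore $\sqrt n$-consistent exactly for $\alpha\in(0,1/3]\cup\{1\}\cup[3,\infty)$. It is inconsistent exactly for $\alpha\in[4/3,2]$, and its norm tends to infinity in probability in the interior of this interval. In contrast, OLS is $\sqrt n$-consistent for every $\alpha$. By the Gauss–Markov theorem, so is the estimator with the true weights.

The threshold $1/3$ has a simple explanation. The hyperplane on which the estimated variance vanishes is tilted by an angle of order $n^{-1/2}$. A few design points lie within $1/n$ of it. They receive weights of order $n^{2\alpha}$, although their errors are of order $n^{-\alpha/2}$. Their contribution $n^{3\alpha/2}$ to the normal equations exceeds the usual $\sqrt n$ precisely when $\alpha>1/3$.

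### 3.2 Penalized estimators

The next result allows an arbitrary random tuning parameter, which may even depend on $\beta_0$.

**Theorem 3.3** *Assume (i)–(iii).*

*(1) Let $1/3<\alpha<1$, and let $\beta_0$ have at least two non-zero components. For each of the penalties in (2.2) and every random sequence $\lambda_n\ge0$,*
$$\lim_{t\downarrow0}\limsup_{n\to\infty}\mathbb P\big(|\widehat\beta_{wlse}-\beta_0|\le t\ell_n\big)=0.$$
*In particular, $\sqrt n\,|\widehat\beta_{wlse}-\beta_0|\to\infty$ in probability.*

*(2) Let $1/3<\alpha\le1$ and $\lambda_n=o_p(\lambda_n^*)$, where $\lambda_n^*=n^{(3\alpha+1)/2}L_n(2\alpha)^{-1/2}$. Then, with probability tending to one, no component of the weighted Lasso estimator is zero.*

**Remark 3.4** For $\alpha<1/3$, the proof of Theorem 3.1 shows that the normalized Gram matrix and score of (2.2) converge to $D$ and $\mathcal N(0,D)$. Theorem 4.1 of Wagener and Dette (2011) rests on these two limits, so it remains valid although the variance is not bounded below.

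For $1/3<\alpha<1$, part (1) excludes the oracle property under every tuning. Moreover $\lambda_n^*/\sqrt n\to\infty$ in part (2). Hence the tuning $\lambda_n\sim\lambda_0\sqrt n$, which normally gives conservative model selection, removes no variable at all.

## 4 Repeated reweighting

A natural reaction to a poor preliminary estimate is to iterate. The analysis is then harder, because moving $b$ by $1/n$ changes the observations that dominate $\Phi(b)$, and each iterate depends on the whole sample. We show that for $1/3<\alpha\le1$ the angular errors behave as if a new sample were drawn at every step.

Let $\vartheta_m$ be the tangent of the acute angle between the lines spanned by $C^{1/2}\widehat\beta^{(m)}$ and $C^{1/2}\beta_0$. It bounds the estimation error from below, since $|C^{1/2}(\widehat\beta^{(m)}-\beta_0)|\ge\vartheta_m/(1+\vartheta_m^2)^{1/2}$.

### 4.1 A fixed number of steps

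**Theorem 4.1** *Assume (i)–(iii) and $1/3<\alpha\le1$. Let $V_1,V_2,\dots$ be independent copies of $V$, independent of $Z_0$, and define*
$$\ell_{n,0}=n^{-1/2},\qquad \ell_{n,j+1}=\frac{n^{2\alpha}}{L_n(2\alpha)}\,\ell_{n,j}^{\,\alpha},\qquad Z_{j+1}=\tau Z_j^\alpha|V_{j+1}|.$$
*Then, for every fixed $m$,*
$$\big(\vartheta_0/\ell_{n,0},\dots,\vartheta_m/\ell_{n,m}\big)\xrightarrow{\mathcal D}(Z_0,\dots,Z_m).$$

**Remark 4.2** With $\nu=(1-2\alpha)/(1-\alpha)$, the recursion gives

$$\ell_{n,m}=\begin{cases}n^{-\nu-(1/2-\nu)\alpha^m},&1/3<\alpha<1/2,\\ n^{-1/2^{m+1}}(\log n)^{-2+2^{1-m}},&\alpha=1/2,\\ n^{-\alpha^m/2},&1/2<\alpha\le1.\end{cases}$$

For $1/3<\alpha<1$, every step loses a further power of $n$. For $1/2\le\alpha<1$, the exponent tends to zero as $m$ increases.

### 4.2 Constant coefficient of variation

For $\alpha=1$ the rate does not change from step to step, and $\log Z_m$ is a random walk. Its drift decides whether iteration helps.

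**Theorem 4.3** *Assume (i)–(iii) and $\alpha=1$. Then $\tau_p=\exp(-\mathrm E\log|V|)$ is positive and finite, and depends only on $p$. For every $T>0$ with $T|\log(\tau/\tau_p)|<1/2$,*
$$\max_{0\le m\le T\log n}\Big|\log\vartheta_m+\tfrac12\log n-m\log\frac{\tau}{\tau_p}\Big|=o_p(\log n).$$
*For two covariates,*
$$\tau_2=\frac{\sqrt2\,\pi}{\Gamma(3/4)^2}\approx2.96.$$

**Remark 4.4** Fix $\eta>0$. If $\tau<\tau_p$, then $O(\log n)$ plain reweightings bring the angular error below $n^{-1+\eta}$ with probability tending to one. Thus, in fixed dimension and below the critical noise level, this accuracy requires neither the regularization nor the sample splitting used by Baby et al. (2023). If $\tau>\tau_p$, the same procedure raises the angular error above $n^{-\eta}$.

## 5 Examples

Wagener and Dette (2011) simulate a Gaussian design with Gaussian errors and $p=8$. In their sparse setting $\beta_0$ has three non-zero components.

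**Model (a).** Here $\sigma(x,\beta_0)=\frac12|x^T\beta_0|^{1/2}$, where we supply the absolute value that a centered design requires. The two-step estimator has error of order $n^{-1/4}/\log n$. None of the estimators (2.2) does better, whereas OLS attains $n^{-1/2}$. A second step gives angular error of order $n^{-1/8}(\log n)^{-3/2}$. The weighted Lasso keeps all variables, with probability tending to one, whenever $\lambda_n=o(n^{3/4}/\sqrt{\log n})$.

**Model (b).** Here $\sigma(x,\beta_0)=\frac14|x^T\beta_0|$. The exponent $\alpha=1$ is the only one in $(1/3,3)$ for which the two-step estimator is $\sqrt n$-consistent. However, $\lambda_n^*=n$. Under every tuning $\lambda_n=o(n)$, the weighted Lasso therefore selects the full model with probability tending to one.

These conclusions agree in direction with Table 1 of that paper. There the weighted Lasso finds on average $0.97$ and $1.53$ of the five zeros in the two models, against $1.67$ and $3.33$ for the unweighted Lasso. The comparison is only qualitative, since that study uses $n=60$, a Lasso pilot and cross-validation. The study also finds that weighting reduces the estimation error in model (a). This does not conflict with our rates: ignoring constants, $n^{-1/4}/\log n$ overtakes $n^{-1/2}$ only at about $n=5500$.

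## 6 Conclusions

When the variance vanishes inside the design, estimated weights are asymptotically harmless for $\alpha<1/3$. Beyond this point they can destroy the rate, model selection and even consistency. For $1/3<\alpha<1$ neither penalization nor iteration repairs the rate, and for $\alpha=1$ iteration is governed by a critical noise level.

The results concern fixed dimension, Gaussian data and the OLS pilot. Theorem 4.3 does not describe the iteration after the angular error has reached $n^{-1+o(1)}$ or $n^{-o(1)}$, and we have a closed form for $\tau_p$ only when $p=2$.

## 7 Appendix: Proofs

### 7.1 Coordinates

The estimators (2.1) are linearly equivariant, so we may assume $C=I_p$ and $\beta_0=e_1$. We write $\sigma_i=\tau|x_i^Te_1|^\alpha$ and $\Sigma=\operatorname{diag}(\sigma_i)$. Matrix norms are Frobenius norms. The positive constants $c$ and $K$ may change from line to line.

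The map $\Phi$ depends only on the line spanned by its argument. For $\theta\in\mathbb R^d$ we write $\Phi(\theta)$ for $\Phi((1,\theta))$ and put $\delta=|\theta|$. Let $O_\theta$ be the plane rotation taking $e_1$ to $(1,\theta)/\sqrt{1+\delta^2}$, so that $\|O_\theta-I\|\le K\delta$. For fixed $\theta$ the vectors $(s_i,y_i)=O_\theta^Tx_i$ are independent standard normal, and

$$\sigma_i=\tau(1+\delta^2)^{-\alpha/2}|s_i-y_i^T\theta|^\alpha. \tag{7.1}$$

With $w_i=|s_i|^{-2\alpha}$, put

$$G=\sum w_iy_iy_i^T,\quad H=\sum w_is_iy_i,\quad J=\sum w_is_i^2,\quad U=\sum w_i\sigma_i\varepsilon_iy_i,\quad U_0=\sum w_i\sigma_i\varepsilon_is_i.$$

These are the blocks, in rotated coordinates, of $\Gamma=\sum w_ix_ix_i^T$ and $\Psi=\sum w_i\sigma_i\varepsilon_ix_i$. The normal equations give

$$\Phi(\theta)-e_1=O_\theta\binom{\rho}{v},\qquad \rho=\frac{U_0-H^TG^{-1}U}{J-H^TG^{-1}H},\qquad v=G^{-1}(U-H\rho). \tag{7.2}$$

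We write $\widehat\beta^{(m)}=(1+r_m,u_m)$ and $\theta_m=u_m/(1+r_m)$, so that $\vartheta_m=|\theta_m|$.

We use the standard limit

$$L_n(a)^{-1}\sum_{i=1}^n|s_i|^{-a}\psi(y_i)\xrightarrow{\mathcal D}\Lambda_a(\psi). \tag{7.3}$$

If the terms carry a symmetric factor ($\varepsilon_i$, $\operatorname{sgn}s_i$ or their product) and $a>1/2$, then the sum divided by $n^a$ converges to the corresponding Poisson series. All these limits hold jointly. Indeed, the points $(ns_i,y_i,\varepsilon_i)$ converge to the marked Poisson process, and the terms with $|ns_i|>M$ are negligible as $M\to\infty$ by a first or second moment bound (compare LePage et al. (1981)). For $a\le1$, (7.3) is a weak law of large numbers.

### 7.2 Proofs for Section 3

**Proof of Theorem 3.1:** *Step 1: the pilot.* Let $P$ be the projection onto the column space of $\Sigma X$. We may represent $\varepsilon=P\varepsilon'+(I-P)\varepsilon^*$, where $\varepsilon'$ and $\varepsilon^*$ are independent standard normal vectors, independent of $X$. Then

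$$\varepsilon=\varepsilon^*+\Sigma X\zeta,\qquad \zeta=O_p(n^{-1/2}), \tag{7.4}$$

and $\widehat\beta^{(0)}$ depends only on $(X,\varepsilon')$. Given $(X,\varepsilon^*)$, the vector $\bar Z_n=\sqrt n(\widehat\beta^{(0)}-e_1)$ is $\mathcal N(0,B_n)$, where

$$B_n=n(X^TX)^{-1}X^T\Sigma^2X(X^TX)^{-1}\xrightarrow{P}B=\tau^2\operatorname{diag}\big(\mathrm E|s|^{2\alpha+2},\,\mathrm E|s|^{2\alpha}I_d\big).$$

Hence the law of $(X,\varepsilon^*,\bar Z_n)$ is within $o(1)$ in total variation of the law under which $\bar Z_n$ is an independent $\mathcal N(0,B)$ vector.

For functions of this triple we may therefore treat $\theta=\theta_0$ as deterministic, with $\sqrt n\theta\to z\ne0$, and integrate over $\bar Z_n$ at the end. The length $|z|$ then has the law of $Z_0$.

*Step 2: $\alpha\le1/3$.* By the law of large numbers, $\Gamma/n\to\tau^2D$. Put $\Gamma_k=n^{-1}\sum w_i^k\sigma_i^2x_ix_i^T$. Given $(X,\bar Z_n)$, the vector $n^{-1/2}\Psi$ is normal with mean $\Gamma_1\Gamma_0^{-1}(X^TX/n)\bar Z_n$ and covariance $\Gamma_2-\Gamma_1\Gamma_0^{-1}\Gamma_1$.

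We have $\Gamma_0\to B$. The inequality $\big||s_i-y_i^T\theta|^{2\alpha}-|s_i|^{2\alpha}\big|\le|y_i^T\theta|^{2\alpha}$ and (7.3) give $\Gamma_1\to\tau^2I$ and

$$\Gamma_2=\tau^4D+o_p(1)+\frac{\tau^2}n\sum w_i^2\big(|s_i-y_i^T\theta|^{2\alpha}-|s_i|^{2\alpha}\big)x_ix_i^T.$$

The last term is $O_p(n^{-1-\alpha}L_n(4\alpha))$. For $\alpha<1/3$ it is $o_p(1)$. Then $n^{-1/2}\Psi\xrightarrow{\mathcal D}\mathcal N(0,\tau^4D)$, and the first assertion follows from $\widehat\beta^{(1)}-e_1=\Gamma^{-1}\Psi$.

For $\alpha=1/3$, the indices with $|ns_i|>M$ contribute $O(M^{-1/3})$ in mean to the last term. It therefore converges weakly to $\operatorname{diag}(0,\tau^2\sum_j|T_j|^{-4/3}|y_j^Tz|^{2/3}y_jy_j^T)$. The limit of $\Delta_n$ is thus a Gaussian mixture whose conditional covariance has a trace of infinite mean.

*Step 3: the sums for $\alpha>1/3$.* By (7.1), $w_i\sigma_i^2\le K(1+\delta^{2\alpha}w_i|y_i|^{2\alpha})$. So the term $\Sigma X\zeta$ in (7.4) contributes

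$$O_p\big(n^{1/2}+n^{-1/2-\alpha}L_n(2\alpha)\big)\ \text{ to }U,\qquad O_p\big(n^{1/2}+n^{-1/2-\alpha}L_n(2\alpha-1)\big)\ \text{ to }U_0.$$

The first quantity is $o_p(n^{3\alpha/2})$. The second is $O_p(n^{1/2})$ for $\alpha\le1$ and $o_p(n^{3\alpha/2-1})$ for $\alpha>1$. We may thus replace $\varepsilon$ by $\varepsilon^*$ below. After rotating $\mathbb R^d$, we may also take $\theta$ along the first axis.

For every $t>0$ and large $n$,

$$\big|\sigma_i-\tau\delta^\alpha|y_{i1}|^\alpha\big|\le t\delta^\alpha|y_{i1}|^\alpha+K_t|s_i|^\alpha.$$

Replace $\sigma_i$ by $\tau\delta^\alpha|y_{i1}|^\alpha$. The resulting errors in $U$ and $U_0$ have conditional variances, given $X$, of order

$$t^2n^{3\alpha}+K_t^2L_n(2\alpha)\qquad\text{and}\qquad t^2n^{-\alpha}L_n(4\alpha-2)+K_t^2L_n(2\alpha-2).$$

Now $L_n(2\alpha)=o(n^{3\alpha})$ for $\alpha>1/3$, and $L_n(2\alpha-2)=o(n^{3\alpha-2})$ for $\alpha>1$. Letting $t\downarrow0$, we obtain

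$$\Big(\frac G{L_n(2\alpha)},\frac U{n^{3\alpha/2}}\Big)\xrightarrow{\mathcal D}\big(\mathcal G,\tau|z|^\alpha\mathcal U\big). \tag{7.5}$$

For $\alpha>1$ we obtain, jointly with (7.5),

$$\Big(\frac H{n^{2\alpha-1}},\frac J{L_n(2\alpha-2)},\frac{U_0}{n^{3\alpha/2-1}}\Big)\xrightarrow{\mathcal D}\big(\mathcal H,\mathcal J,\tau|z|^\alpha\mathcal U_0\big). \tag{7.6}$$

*Step 4: $1/3<\alpha\le1$.* Here $J/n$ tends to a positive constant. Computing conditional variances gives $U_0=O_p(n^{1/2})$ and $H=O_p(L_n(4\alpha-2)^{1/2})$. Hence $G^{-1}H=o_p(1)$ and $H^TG^{-1}H=o_p(J)$.

By (7.2), $\rho=O_p(n^{-1/2}+\ell_n|H|/n)$. This is $o_p(\ell_n)$ for $\alpha<1$ and $O_p(\ell_n)$ for $\alpha=1$. It follows that $u_1=G^{-1}U+o_p(\ell_n)$, so $|u_1|/\ell_n\xrightarrow{\mathcal D}\tau Z_0^\alpha|V|$. The law of $u_1$ is orthogonally invariant for every $n$, and part (2) follows.

*Step 5: $\alpha>1$.* By (7.2), (7.5) and (7.6), $\rho/\ell_n\xrightarrow{\mathcal D}\tau|z|^\alpha R$. Also $v=O_p(n^{-\alpha/2}+\ell_n/n)=o_p(\ell_n)$. This proves part (3). □

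**Proof of Theorem 3.3:** The weights in (2.2) equal $w_i$ times a common factor tending to $\tau^{-2}$, which we absorb into $\lambda_n$. In this proof $\Gamma$ and $\Psi$ are expressed in the original coordinates.

(1) Put $\Delta=\widehat\beta_{wlse}-\beta_0$ and work on the event $|\Delta|\le\ell_n$. For large $n$ and each $j$ in the support of $\beta_0$, the criterion is differentiable in $\beta_j$ at the minimizer. Thus

$$(\Psi-\Gamma\Delta)_j=\tfrac12\lambda_n\,\partial_j\operatorname{pen}(\widehat\beta_{wlse}).$$

Outside an event of probability $o(1)$, all the numbers $\beta_{0,j}\,\partial_j\operatorname{pen}(\widehat\beta_{wlse})$ with $j$ in the support lie in $[1/K,K]$. For a fixed such $j$ we get $|(\Psi-\Gamma\Delta)_j|\le K|\beta_0^T(\Psi-\Gamma\Delta)|$, whatever the value of $\lambda_n$. Hence

$$|\Psi_j|\le K|\beta_0^T\Psi|+K\|\Gamma\||\Delta|. \tag{7.7}$$

The previous proof gives $|\beta_0^T\Psi|\le|U_0|+\delta|U|=o_p(n^{3\alpha/2})$ and $\|\Gamma\|=O_p(L_n(2\alpha))$. The $j$th unit vector is not parallel to $\beta_0$, because the support has at least two elements. By (7.5) and orthogonal invariance, $n^{-3\alpha/2}\Psi_j$ therefore has a weak limit without an atom at zero. Dividing (7.7) by $n^{3\alpha/2}=\ell_nL_n(2\alpha)$ proves the claim.

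(2) The Karush–Kuhn–Tucker conditions give $\widehat\beta_{wlse}-\widehat\beta^{(1)}=-\frac12\lambda_n\Gamma^{-1}b$ with $\max_j|b_j|\le1$. Since $H^TG^{-1}H=o_p(J)$, the rotated Gram matrix is at least $\frac12\operatorname{diag}(J,G)$ with probability tending to one. So $\|\Gamma^{-1}\|=O_p(1/n)$. As $\lambda_n^*\le n$, the estimator is consistent and keeps the support of $\beta_0$.

Now let $\beta_{0,j}=0$. The functional $\beta\mapsto\beta_j$ vanishes at $\beta_0$, so its first coefficient in rotated coordinates is $O_p(n^{-1/2})$. Therefore $(\Gamma^{-1})_{jj}=O_p(n^{-2}+1/L_n(2\alpha))=O_p(1/L_n(2\alpha))$. By the Cauchy–Schwarz inequality,

$$\widehat\beta_{wlse,j}-\widehat\beta^{(1)}_j=O_p\big(\lambda_n\{nL_n(2\alpha)\}^{-1/2}\big)=o_p(\ell_n).$$

By Theorem 3.1(2), $\widehat\beta_j^{(1)}/\ell_n$ has a weak limit without an atom at zero. This proves the claim. □

### 7.3 Localization

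From now on $1/3<\alpha\le1$. Put $\omega=\min\{1,2-1/(2\alpha)\}$, which exceeds $1/2$. Fix $0<\eta<\omega-1/2$, and let

$$\kappa=\eta/10,\quad h=n^{-1+\kappa},\quad g=L_n(2\alpha),\quad \ell(\theta)=\tau\delta^\alpha n^{2\alpha}/g,\quad A=\{\theta:n^{-\omega+\eta}\le|\theta|\le n^{-\eta}\}.$$

All bounds below are for large $n$. Checking $\alpha<1/2$ and $\alpha\ge1/2$ separately, we find for $\theta\in A$ and $\ell=\ell(\theta)$ that

$$g\le n^{-c}(g\ell)^2,\qquad n^{-1+9\kappa}\le\frac{\tau\min(\delta,n^{-1/2})}{\log n}\le\ell\le n^{-c}. \tag{7.8}$$

Write $\Phi(\theta)-e_1=(q^T\varepsilon,\ \ell Q\varepsilon)$. Here $q=q(\theta)\in\mathbb R^n$ and $Q=Q(\theta)\in\mathbb R^{d\times n}$ depend only on $X$ and $\theta$. With $\mathcal I(\theta)=\{i:|s_i|\le h\}$, define

$$G^\circ=\sum_{i\in\mathcal I(\theta)}w_iy_iy_i^T+n\mathrm E\big[w_11_{\{|s_1|>h\}}\big]I_d,\qquad U^\circ=\tau\sum_{i\in\mathcal I(\theta)}w_i|y_i^T\theta|^\alpha\varepsilon_iy_i.$$

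Define $Q^\circ=Q^\circ(\theta)$ by $\ell Q^\circ\varepsilon=(G^\circ)^{-1}U^\circ$, and put $S(\theta)=Q^\circ Q^{\circ T}$. The rows of $Q^\circ(\theta)$ are supported on $\mathcal I(\theta)$. The matrix $S(\theta)$ depends only on the design points in the slab $\{|s|\le h\}$.

Up to an orthogonal conjugation, the law of $S(\theta)$ is the same for all $\theta\neq0$. Hence the law of $\xi_n^*=|S(\theta)^{1/2}N|$, with an independent $N\sim\mathcal N(0,I_d)$, does not depend on $\theta$.

**Lemma 7.1**

*(1) For $t\ge1$, $\ \mathbb P(\|S(\theta)\|+\|S(\theta)^{-1}\|>t)\le K(t^{-c}+n^{-c})$. Moreover $\xi_n^*\xrightarrow{\mathcal D}|V|$, and*
$$\mathbb P(|\log\xi_n^*|>t)\le K(e^{-ct}+n^{-c}). \tag{7.9}$$

*(2) Uniformly in $\theta\in A$, $\ \mathbb P(|q|+\|Q-Q^\circ\|>n^{-c})\le n^{-c}$.*

*(3) Let $0<|\theta|,|\theta'|\le1$ and $|\theta-\theta'|\ge n^{-1+4\kappa}$. For every measurable $F$ with $|F|\le1$,*
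$$\mathbb P\big(\mathcal I(\theta)\cap\mathcal I(\theta')\ne\emptyset\big)+\big|\operatorname{Cov}\big(F(S(\theta)),F(S(\theta'))\big)\big|\le Kn^{-2\kappa}.$$

**Proof:** (1) Take $\theta$ along the first axis. Then $S=\bar G^{-1}M\bar G^{-1}$, where

$$\bar G=G^\circ/g,\qquad M=\sum_{i\in\mathcal I(\theta)}|ns_i|^{-4\alpha}|y_{i1}|^{2\alpha}y_iy_i^T.$$

Let $1\le t\le n^\kappa$. Outside an event of probability $K/t$, no $|ns_i|$ is below $1/t$, and at least $d$ of them are below $t$. On the event $\min|ns_i|\ge1/t$, the integral of $\|\bar G\|+\|M\|$ is at most $Kt^3$. So $\|\bar G\|+\|M\|\le t^4$ outside probability $K/t$.

For lower bounds, keep the $d$ indices with smallest $|s_i|$. Their vectors $y_i$ form a standard Gaussian $d\times d$ matrix. Outside probability $K/t$, its least singular value and the $d$ numbers $|y_{i1}|$ exceed $1/t$. Then $M\ge t^{-8}I$, and $\bar G\ge t^{-4}I$ if $\alpha>1/2$. If $\alpha\le1/2$, the deterministic part of $G^\circ$ gives $\bar G\ge cI$. This proves the tail bound for $S$, which implies (7.9).

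The matrix $G-G^\circ$ is a sum of independent centered terms, so

$$\mathrm E\|G-G^\circ\|^2\le Knh^{1-4\alpha}\le Kg^2n^{-\kappa(4\alpha-1)}. \tag{7.10}$$

The terms omitted from $M$ have total mean $O(n^{-\kappa(4\alpha-1)})$. By (7.3), $S$ therefore converges weakly to $\mathcal G^{-1}\Lambda_{4\alpha}(\psi)\mathcal G^{-1}$, where $\psi(y_j)=|y_{j1}|^{2\alpha}y_jy_j^T$. This is the conditional covariance of $V$.

(2) Write $\zeta\preceq a_n$ if for each $\epsilon>0$ there is $c>0$ with $\mathbb P(\zeta>n^\epsilon a_n)\le n^{-c}$, uniformly on $A$. This relation is preserved by sums and products. Excluding the event $\min|s_i|<n^{-1-\epsilon}$ and applying Markov's inequality gives

$$\sum|s_i|^{-a}|\psi(y_i)|\preceq n^{\max(1,a)}.$$

For a linear function of $\varepsilon$, let $\|\cdot\|_X$ be its conditional $L^2$ norm given $X$. This equals the norm of its coefficient matrix.

By the proof of (1) and by (7.10), both $\|(G^\circ)^{-1}\|$ and $\|G^{-1}\|$ are $\preceq1/g$, and $\|U^\circ\|_X\preceq g\ell$. From (7.1) we have $|\sigma_i-\tau|y_i^T\theta|^\alpha|\le\tau|s_i|^\alpha+\tau\delta^2|y_i^T\theta|^\alpha$. Hence, using (7.8),

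$$\|U-U^\circ\|_X^2\preceq g+(g\ell)^2\big(\delta^4+n^{-\kappa(4\alpha-1)}\big)\le n^{-c}(g\ell)^2.$$

Put $\chi=n^{\max(1/2,\,2\alpha-1)}$, so that $\chi\le n$ and $\chi/g\le n^{-1/2}$. Conditional variances give $|H|\preceq\chi$ and $\|U_0\|_X\preceq n^{1/2}+\delta^\alpha\chi$. In particular $H^TG^{-1}H\preceq n^{1/2}$, while $J\ge cn$ with probability $1-O(1/n)$.

Either $\chi=n^{1/2}$ or $\ell=\tau\delta^\alpha$, so (7.2) yields $\|\rho\|_X\preceq n^{-1/2}+\ell$. By (7.8),

$$\|G^{-1}H\rho\|_X\preceq n^{-1}+n^{-1/2}\ell\le n^{-c}\ell.$$

Now

$$v-(G^\circ)^{-1}U^\circ=G^{-1}(U-U^\circ)+G^{-1}(G^\circ-G)(G^\circ)^{-1}U^\circ-G^{-1}H\rho,$$

and each term has norm $\preceq n^{-c}\ell$. The rotation $O_\theta$ adds an error of norm $\preceq\delta(n^{-1/2}+\ell)$, which is at most $n^{-c}\ell$ by (7.8). Thus $\|Q-Q^\circ\|\preceq n^{-c}$ and $|q|\preceq n^{-1/2}+\ell\le n^{-c}$.

(3) A design point lies in both slabs with probability at most $Kh^2/|\theta-\theta'|$. The expected number of such points is therefore at most $Kn^{-2\kappa}$.

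By Le Cam's inequality, the design points in the union of the slabs are within $Knh^2\le Kn^{-2\kappa}$ in total variation of a Poisson process with the same intensity. The restrictions of that process to disjoint sets are independent. It has no point in the intersection of the slabs except with probability $Kn^{-2\kappa}$. The covariance bound follows. □

### 7.4 Decoupling the iterations

Let $\mathcal F_{-1}=\sigma(X)$ and $\mathcal F_m=\sigma(X,\widehat\beta^{(0)},\dots,\widehat\beta^{(m)})$. Put

$$\xi_0=\sqrt n|\theta_0|,\qquad \xi_{m+1}=|\theta_{m+1}|/\ell(\theta_m),\qquad \mathcal E_m=\{\theta_0,\dots,\theta_m\in A\}.$$

**Lemma 7.2** *Let $f$ and $\psi$ be measurable functions bounded by $1$, with $f$ being $1$-Lipschitz. Uniformly in $f$, $\psi$ and $0\le m\le(\log n)^2$,*
$$\mathrm E\Big|\mathrm E\Big[1_{\mathcal E_m}f(\xi_m)\big\{\psi(\xi_{m+1})-\mathrm E\psi(\xi_n^*)\big\}\,\Big|\,\mathcal F_{m-1}\Big]\Big|\le n^{-c}.$$

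The first step of the proof is the Gaussian conditioning device of Bolthausen (2014) and Bayati and Montanari (2011). The remaining steps use the fact that each iterate is spread over a region much wider than $1/n$, and so meets a new set of dominant observations.

**Proof:** *Step 1: conditioning.* We have $\widehat\beta^{(m)}-e_1=W_m\varepsilon$ with an $\mathcal F_{m-1}$-measurable $p\times n$ matrix $W_m$. Let $P_m$ be the projection onto the span of the rows of $W_0,\dots,W_m$, and let $P_{-1}=0$. Then $P_m$ is $\mathcal F_{m-1}$-measurable and has rank at most $(m+1)p$.

Given $\mathcal F_{m-1}$, observing $\widehat\beta^{(m)}$ is equivalent to observing $(P_m-P_{m-1})\varepsilon$. By induction,

$$\varepsilon\mid\mathcal F_m\sim\mathcal N(P_m\varepsilon,I-P_m),\qquad \mathrm E|P_m\varepsilon|^2\le(m+1)p. \tag{7.11}$$

Choose $0<c_0\le\kappa/4$ such that Lemma 7.1(2) holds with $c=c_0$, and put $\epsilon=c_0/(10p)$. For $m\ge0$, let $\mathcal R_m\in\mathcal F_m$ be the event that $\theta_m\in A$, that $|P_m\varepsilon|\le n^\epsilon$, and that the following hold at $\theta=\theta_m$:

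(R1) $|q(\theta)|+\|Q(\theta)-Q^\circ(\theta)\|\le n^{-c_0}$.

(R2) The eigenvalues of $S(\theta)$ lie in $[n^{-\epsilon},n^\epsilon]$.

(R3) $\operatorname{tr}(\Pi(\theta)P_m)\le n^{-2c_0-\epsilon}$, where $\Pi(\theta)$ is the projection onto the row space of $Q^\circ(\theta)$.

A condition involving an undefined quantity counts as violated. Put $l_m=\ell(\theta_m)$, $S_m=S(\theta_m)$ and $\mu_m=\mathcal N(0,l_m^2S_m)$.

For $m=-1$ use $l_{-1}=n^{-1/2}$, $S_{-1}=\tau^2\mathrm E|s|^{2\alpha}I_d$ and $\mathcal R_{-1}=\{\|B_n-B\|\le n^{-1/4}\}$. Chebyshev's inequality gives $\mathbb P(\mathcal R_{-1}^c)=O(n^{-1/2})$.

*Step 2: on $\mathcal R_m$, the law of $\theta_{m+1}$ given $\mathcal F_m$ is within $n^{-c_0/2}$ of $\mu_m$ in total variation.*

Put $t_n=n^{2\epsilon-c_0}$ and $z=l_m^{-1}S_m^{-1/2}u_{m+1}$. Conditions (R1)–(R3) give $\|QP_m\|\le2n^{-c_0}$. By (7.11), the pair $(r_{m+1},z)$ is conditionally Gaussian. The vector $z$ has mean $O(t_n)$ and covariance $I+O(t_n)$, and $r_{m+1}$ has mean and standard deviation $O(t_n)$. For $m=-1$ the same holds by the definition of $\mathcal R_{-1}$.

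Write $r_{m+1}=r+k^Tz$ with $r$ Gaussian and independent of $z$. Then $|k|=O(t_n)$, and $|r|\le t_n\log n$ outside probability $1/n$. Replacing $z$ by a standard normal vector costs $O(t_n)$ in total variation.

The map $z\mapsto z'=z/(1+r+k^Tz)$ has inverse $z=(1+r)z'/(1-k^Tz')$, with Jacobian $(1+r)^d(1-k^Tz')^{-d-1}$. On $|z'|\le\log n$, the density of $z'$ given $r$ is therefore $1+O(t_n\log^3n)$ times the standard normal density. Since $\theta_{m+1}=l_mS_m^{1/2}z'$, the claim follows.

*Step 3: averaging over the design.* Let $\pi$ be the deterministic measure with density $|\theta|^{-d}$ on $\{n^{-1+\eta}/2\le|\theta|\le1\}$. Its mass is $O(\log n)$. On $\mathcal R_{m-1}$ the matrix $S_{m-1}$ has condition number at most $n^{2\epsilon}$. So the density $\varphi$ of $\mu_{m-1}$ satisfies

$$\varphi(\theta)\le Kn^{d\epsilon}|\theta|^{-d}. \tag{7.12}$$

For $|F|\le1$, put $\bar F(\theta)=1_A(\theta)\{F(S(\theta))-\mathrm EF(S(\theta))\}$. We claim that

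$$\mathrm E\Big[1_{\mathcal R_{m-1}}\Big|\int f(|\theta|/l_{m-1})\bar F(\theta)\,\mu_{m-1}(d\theta)\Big|\Big]\le n^{-c}. \tag{7.13}$$

Let $\tilde F(\theta)$ be the average of $\bar F$ over the ball of radius $n^{-1+6\kappa}$ about $\theta$. It vanishes outside the support of $\pi$. A proportion of at most $n^{-2\kappa}$ of the pairs in such a ball are closer than $n^{-1+4\kappa}$. Lemma 7.1(3) therefore gives $\mathrm E\tilde F(\theta)^2\le Kn^{-2\kappa}$.

By (7.8), $l_{m-1}\ge n^{-1+9\kappa}$. A shift of length at most $n^{-1+6\kappa}$ thus changes the function $f(|\cdot|/l_{m-1})\varphi$ by at most $Kn^{\epsilon/2-3\kappa}$ in $L^1$. Up to an error of this order we may replace $\bar F$ by $\tilde F$ in (7.13). By (7.12), what remains is at most

$$Kn^{d\epsilon}\int\mathrm E|\tilde F|\,d\pi\le Kn^{d\epsilon-\kappa}\log n.$$

This proves (7.13).

*Step 4: the conditions propagate.* We show that

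$$\mathbb P\big(\mathcal R_{m-1}\cap\{\theta_m\in A\}\cap\mathcal R_m^c\big)\le n^{-c}. \tag{7.14}$$

By (7.11), $\mathbb P(|P_m\varepsilon|>n^\epsilon)\le n^{-c}$. Let $A_1,A_2,A_3$ be the subsets of $A$ on which (R1), (R2), (R3) fail. These sets are $\mathcal F_{m-1}$-measurable. By Step 2 it suffices to bound $\mathrm E[1_{\mathcal R_{m-1}}\mu_{m-1}(A_j)]$ for $j=1,2,3$.

For $A_1$, (7.12) and Lemma 7.1(2) give the bound $Kn^{d\epsilon}\mathrm E\pi(A_1)\le Kn^{d\epsilon-c_0}\log n$.

For $A_2$, apply (7.13) with $f=1$ and with $F$ the indicator that (R2) fails. Lemma 7.1(1) gives $\mathrm EF(S(\theta))\le n^{-c}$.

For $A_3$, put $\bar\Pi=\int_A\Pi\,d\pi$. We have $0\le\operatorname{tr}(\Pi(\theta)\Pi(\theta'))\le d$, and this trace vanishes when $\mathcal I(\theta)$ and $\mathcal I(\theta')$ are disjoint. A ball of radius $n^{-1+4\kappa}$ has $\pi$-measure at most $Kn^{-6\kappa}$. So Lemma 7.1(3) gives $\mathrm E\|\bar\Pi\|^2\le Kn^{-2\kappa}\log^2n$. By Markov's inequality and (7.12), on $\mathcal R_{m-1}$,

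$$\mu_{m-1}(A_3)\le Kn^{2c_0+p\epsilon}\operatorname{tr}(\bar\Pi P_m)\le Kn^{2c_0+p\epsilon}\sqrt{(m+1)p}\;\|\bar\Pi\|.$$

The expectation is at most $n^{-c}$, because $2c_0+p\epsilon<\kappa$. This proves (7.14).

Summing (7.14) over the steps shows that, outside an event of probability $n^{-c}$, the event $\mathcal E_m$ implies all of $\mathcal R_{-1},\dots,\mathcal R_m$.

*Step 5: conclusion.* Put $F(S)=\mathrm E\psi(|S^{1/2}N|)$ for a fixed matrix $S$, so that $\mathrm EF(S(\theta))=\mathrm E\psi(\xi_n^*)$. By Step 2, $\mathrm E[\psi(\xi_{m+1})\mid\mathcal F_m]=F(S_m)+O(n^{-c})$ on $\mathcal R_m$.

By Step 4, the conditional expectation in the lemma therefore equals, up to $n^{-c}$ in $L^1$,

$$1_{\mathcal E_{m-1}\cap\mathcal R_{m-1}}\,\mathrm E\big[f(\xi_m)\bar F(\theta_m)\mid\mathcal F_{m-1}\big],$$

where $\mathcal E_{-1}$ is the sure event. Step 2, applied at $m-1$, replaces the last conditional expectation by the integral in (7.13). The lemma follows. □

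### 7.5 Proofs for Section 4

**Proof of Theorem 4.1:** We have the identity

$$\vartheta_{j+1}/\ell_{n,j+1}=\tau(\vartheta_j/\ell_{n,j})^\alpha\,\xi_{j+1}.$$

It thus suffices to show that $(\xi_0,\dots,\xi_m)\xrightarrow{\mathcal D}(Z_0,|V_1|,\dots,|V_m|)$. For $m=0$ this is the central limit theorem for OLS.

Suppose it holds for some $m$. The limits $Z_0,\dots,Z_m$ are almost surely positive, and $\ell_{n,j}=n^{-\nu_j+o(1)}$ with $0<\nu_j\le1/2<\omega$. Hence $\mathbb P(\mathcal E_m)\to1$ if $\eta$ is small enough. For bounded Lipschitz functions $f_0,\dots,f_{m+1}$, Lemma 7.2 gives

$$\mathrm E\prod_{j=0}^{m+1}f_j(\xi_j)=\mathrm Ef_{m+1}(\xi_n^*)\;\mathrm E\prod_{j=0}^mf_j(\xi_j)+o(1).$$

Lemma 7.1(1) completes the induction. □

**Proof of Theorem 4.3:** By (7.9), $\log|V|$ has exponential tails, so $0<\tau_p<\infty$. Here $\omega=1$. Choose $\eta>0$ with $T|\log(\tau/\tau_p)|<1/2-2\eta$. On $\mathcal E_{m-1}$,

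$$\log\vartheta_m=\log\vartheta_0+m\log\tau+\sum_{j=1}^m\log\xi_j. \tag{7.15}$$

Let $b_n=(\log n)^{1/4}$, and let $\psi_n$ be the logarithm truncated at $\pm b_n$. Lemma 7.1(1) gives $\mathrm E\psi_n(\xi_n^*)\to-\log\tau_p$. Lemma 7.2 and (7.9) give

$$\sum_{1\le j\le T\log n}\mathbb P\big(\mathcal E_{j-1},\,|\log\xi_j|>b_n\big)\le K(e^{-cb_n}+n^{-c})\log n\to0.$$

So the truncation may be ignored.

Put $\zeta_j=1_{\mathcal E_{j-1}}\{\psi_n(\xi_j)-\mathrm E\psi_n(\xi_n^*)\}$. By Lemma 7.2, $\mathrm E|\mathrm E[\zeta_j\mid\mathcal F_{j-2}]|\le b_nn^{-c}$. The variables $\zeta_j-\mathrm E[\zeta_j\mid\mathcal F_{j-2}]$ are bounded by $4b_n$. They are martingale differences along the even indices and along the odd indices. Doob's inequality yields

$$\max_{m\le T\log n}\Big|\sum_{j=1}^m\zeta_j\Big|=O_p\big(b_n\sqrt{\log n}\big)=o_p(\log n).$$

Also $\log\vartheta_0=-\frac12\log n+O_p(1)$. By (7.15), the asserted approximation therefore holds uniformly over those $m\le T\log n$ for which $\mathcal E_{m-1}$ occurs. By the choice of $\eta$, it then implies $\theta_m\in A$. Induction on $m$ shows that all these events occur with probability tending to one.

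It remains to compute $\tau_2$. For $d=1$, the points $|T_j|^{-2}y_j^2$ form a Poisson process on $(0,\infty)$ with intensity proportional to $w^{-3/2}$. Their sum $\mathcal G$ is positive $1/2$-stable, so it is distributed as a constant times $N_1^{-2}$.

The series $\mathcal U$ is the same sum with independent standard normal multipliers $N_j\operatorname{sgn}y_j$. Splitting it according to their signs gives

$$\mathcal U\overset{\mathcal D}=a(\mathcal G_1-\mathcal G_2),\qquad a=\big(\tfrac12\mathrm E|N_1|^{1/2}\big)^2,$$

with independent copies $\mathcal G_1,\mathcal G_2$ of $\mathcal G$. Since $N_2^2-N_1^2\overset{\mathcal D}=2N_1N_2$,

$$\mathrm E\log|V|=\mathrm E\log|\mathcal U|-\mathrm E\log\mathcal G=\log a+\mathrm E\log|N_2^2-N_1^2|-\mathrm E\log N_2^2=\log(2a).$$

Finally, $\mathrm E|N_1|^{1/2}=2^{1/4}\Gamma(3/4)/\sqrt\pi$. Hence $\tau_2=1/(2a)=\sqrt2\,\pi/\Gamma(3/4)^2$. □

## References

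Baby, D., Das, A., Nagaraj, D., and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. *Conference on Learning Theory*. arXiv:2306.14288.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57:764–785.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325:333–366.

Bryan, J., Zhou, H., and Li, D. (2024). A compromise criterion for weighted least squares estimates. arXiv:2404.00753.

Carroll, R. J. and Ruppert, D. (1982). Robust estimation in heteroscedastic linear models. *Annals of Statistics*, 10:429–441.

Carroll, R. J., Wu, C. F. J., and Ruppert, D. (1988). The effect of estimating weights in weighted least squares. *Journal of the American Statistical Association*, 83:1045–1054.

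Chen, J. and Shao, J. (1993). Iterative weighted least squares estimators. *Annals of Statistics*, 21:1071–1092.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360.

Jia, J., Rohe, K., and Yu, B. (2013). The Lasso under Poisson-like heteroscedasticity. *Statistica Sinica*, 23:99–118.

Jobson, J. D. and Fuller, W. A. (1980). Least squares estimation when the covariance matrix and parameter vector are functionally related. *Journal of the American Statistical Association*, 75:176–181.

LePage, R., Woodroofe, M., and Zinn, J. (1981). Convergence to a stable distribution via order statistics. *Annals of Probability*, 9:624–632.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association*, 115:1851–1860.

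Sarantsev, A. (2026). Fast convergence for weighted least squares estimates. arXiv:2605.00198.

Wagener, J. and Dette, H. (2011). Bridge estimators and the adaptive Lasso under heteroscedasticity. Preprint, Ruhr-Universität Bochum.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *Journal of the American Statistical Association*, 101:1418–1429.
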